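# Multi-level lot sizing with flexible production sequences on a fixed plant: two machines encode every bounded integer program

Claude

*Autonomous unpublished manuscript*

This paper studies multi-level lot sizing with flexible production sequences, integer task runs and zero initial stock. The plant (items, recipes, machines and processing times) is fixed, while the horizon and the binary-encoded demands, capacities and costs vary. It is shown that one plant, with 28 items and two machines, encodes every bounded integer program. In polynomial time one can compute demands and a constant capacity for which the feasible plans are in affine bijection with the solutions of the program. Feasibility is therefore NP-complete on this plant, although there are no setup times. In contrast, feasibility is decidable in polynomial time for every fixed plant with one machine. On one such plant, however, the optimal cost cannot be approximated within any factor unless P = NP. Without capacities, every fixed plant has a polynomial algorithm and a polynomial-size linear programming formulation for non-negative costs.

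**Keywords:** Lot sizing, alternative recipes, echelon inventory, computational complexity, extended formulations

## 1. Introduction

We study the lot sizing model of Begnaud *et al.* (2009). Items are made by tasks. A task turns fixed quantities of input items into a fixed batch of one output item, and several tasks may make the same item. A plan states how many times each task is run in each period. It must meet demand on time and respect machine capacities, and it incurs production, setup and holding costs. The number of runs is an integer, as befits discrete manufacturing.

Begnaud *et al.* strengthen their formulation with cuts based on a lower bound on echelon inventory. Their test problems have at most 15 items and three machines, yet many remain unsolved within the time limit, and solution times rise steeply with the horizon. This leads to a basic question. A manufacturer owns one *plant*, by which we mean the items, tasks and machines together with all recipe coefficients and processing times. Once the plant is fixed, is there an efficient algorithm or a compact tight formulation tailored to it?

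There is some reason to hope so. The stock vector has fixed dimension, and the balance and capacity constraints repeat a fixed block. If stocks had to be non-negative only at the end of the horizon, feasibility would be an $N$-fold integer program, and hence polynomially solvable (De Loera *et al.*, 2008).

We show that, with zero initial stock and non-negative costs, the worst-case answer depends on the number of capacitated machines.

1. *No capacities.* Every fixed plant has a polynomial algorithm and a polynomial-size Linear Programming (LP) formulation (Theorem 1).
2. *One machine.* Feasibility is polynomial for every fixed plant (Theorem 2). There is a plant on which no finite approximation ratio is attainable in polynomial time unless P = NP (Corollary 2).
3. *Two machines.* There is a plant whose sets of feasible plans include an affine copy of the solution set of every bounded integer program, even with constant capacity (Theorem 4).

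The third statement is our main result. It means that describing the convex hulls for this one plant amounts to describing the integer hull of every bounded integer program.

Most polynomial algorithms for multi-level lot sizing assume divisible production. Zangwill (1969) treats uncapacitated serial systems, and Veinott (1969) characterizes the extreme solutions of the more general Leontief systems. Balakrishnan and Geunes (2000) give a dynamic program for component substitution. Zhao and Zhang (2020) allow intermediate demands in a series of fixed length. With constant capacity, polynomial algorithms are known for one item (Florian and Klein, 1971) and for various serial systems (van Hoesel *et al.*, 2005; Ahmed *et al.*, 2016; Goisque and Rapine, 2016).

Minimizing cost is NP-hard for one item with varying capacity (Florian *et al.*, 1980) and for restricted two-item problems (Bitran and Yanasse, 1982). Feasibility is easy in those models, and the single-item problem has a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001). Maes *et al.* (1991) prove that feasibility is NP-complete, but they use setup times and an unbounded number of items.

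The closest precedent for our main theorem is due to De Loera and Onn (2006), who represent every bounded integer program as a three-way transportation problem. Two dimensions of their tables grow with the program, whereas here the horizon is the only dimension that grows. Integer programs with small coefficients and bounded treewidth are also known to be NP-hard (Ganian and Ordyniak, 2018), and we borrow the device of repeated doubling from that literature. Those reductions are free to choose their constraints. In a plant, machine time can be diverted to any eligible task and anything can be stored. The difficulty is to rule out such diversions by the choice of demands alone.

Section 2 states the model. Section 3 gives the two algorithms. Section 4 treats several machines, first with fixed and then with flexible production sequences. Section 5 draws consequences for formulations and approximation, and Section 6 concludes.

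## 2. Description and model formulation

A plant has a set $R$ of items and a set $N$ of tasks. One run of task $i$ consumes $\rho^{i,r}\ge 0$ units of each item $r$, yields $\sigma_i\ge1$ units of a single item, and takes $\alpha_i\ge1$ units of time. All these numbers are integers. We write $O(r)$ for the tasks that make $r$ and $N_m$ for the tasks on machine $m$. A task that can run on several machines is counted once for each. Production sequences are *fixed* if $|O(r)|=1$ for every $r$, and *flexible* otherwise.

We assume that every $O(r)$ is non-empty, and that the items can be ordered so that the inputs of each task precede its output. Raw materials in unlimited supply are left out of the recipes, so a task may have no inputs. An item can be used in the period in which it is made.

An *instance* lists, for $t=1,\dots,T$, non-negative integer demands $d_t^r$ and capacities $C_{m,t}$, and non-negative rational costs $f_t^i$, $g_t^i$ and $h_t^r$. With runs $x$, setups $y$, stocks $s$ and $s_0=0$, the problem is

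$$\min\ \sum_{t}\sum_{i\in N}(f_t^ix_t^i+g_t^iy_t^i)+\sum_t\sum_{r\in R}h_t^rs_t^r, \tag{1}$$

subject to

$$s_t^r=s_{t-1}^r+\sum_{i\in O(r)}\sigma_ix_t^i-\sum_{i\in N}\rho^{i,r}x_t^i-d_t^r\qquad\forall r,t, \tag{2}$$

$$\sum_{i\in N_m}\alpha_ix_t^i\le C_{m,t}\qquad\forall m,t, \tag{3}$$

$$x_t^i\in\mathbb Z_+,\quad s_t^r\ge0\qquad\forall i,r,t, \tag{4}$$

$$y_t^i\in\{0,1\},\quad x_t^i=0\text{ if }y_t^i=0\qquad\forall i,t. \tag{5}$$

A *feasible plan* is a pair $(x,s)$ satisfying (2)–(4). The *uncapacitated* problem omits (3). Throughout, the plant is fixed, and constants and exponents may depend on it. "Polynomial" means polynomial in $T$ and the binary length of the data.

## 3. Systems with at most one capacitated machine

### 3.1. Production trees and remainders

Both algorithms split a plan into a large part, in which integrality causes no difficulty, and a small part that can be enumerated. This idea goes back to Gomory (1965). We obtain the split from the standard decomposition of a flow in a Leontief system.

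A *production tree* $\tau$ for $(r,t)$ is defined recursively. It consists of a task $i\in O(r)$, a period $t'\le t$, and a production tree $\tau_{r'}$ for $(r',t')$ for each input $r'$ of $i$. Its *unit plan* $v(\tau)$ is the sum of:

- $1/\sigma_i$ runs of $i$ in period $t'$;
- one unit of $r$ in stock at the end of periods $t',\dots,t-1$;
- the vectors $(\rho^{i,r'}/\sigma_i)\,v(\tau_{r'})$.

Thus $v(\tau)$ satisfies (2) for a single unit of demand for $r$ in period $t$.

A tree has a bounded number of nodes, so there are polynomially many trees. The entries of all unit plans are at most some integer constant $\kappa\ge1$. Define

$$H=\operatorname{lcm}\{\alpha_i:i\in N\},\qquad \Lambda=H\prod_{i\in N}\sigma_i,\qquad \Delta=\kappa\Lambda(|N|+2|R|)T.$$

The tasks on a branch of a tree are distinct. Hence $\Lambda v(\tau)$ is integral, and the number of runs it assigns to each node is a multiple of $H$.

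A *remainder* is a triple $(\hat x,\hat s,\hat d)$ with entries in $\{0,\dots,\Delta\}$ that satisfies (2) with demand $\hat d$, where $\hat d\le d$ and $\hat d\equiv d\pmod\Lambda$.

**Lemma 1.** *Let $(x,s)$ satisfy (2) and (4). There are a remainder $(\hat x,\hat s,\hat d)$ and a multiset $\mathcal T$ of trees, containing $(d_t^r-\hat d_t^r)/\Lambda$ trees for each $(r,t)$, such that*

$$(\hat x,\hat s)+\Lambda\sum_{\tau\in\mathcal T}v(\tau)\le(x,s). \tag{6}$$

**Proof.** Call a triple *elementary* if it is of one of two kinds. The first is a unit plan together with its unit of demand. The second is a unit plan for some $(r,T)$, with one unit added to $s_T^r$ and with zero demand. Both kinds satisfy (2).

Consider any non-negative real triple $(x,s,d)$ satisfying (2). If $x=0$, the whole triple is zero. Otherwise let $r$ be the last item, in the order of Section 2, that is produced. No running task consumes $r$, so either some $d_t^r$ or $s_T^r$ is positive.

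By (2), an item that is demanded, consumed or stocked in period $t$ is produced in some period $t'\le t$ and has positive stock in periods $t',\dots,t-1$. Applying this to $r$, and recursively to the inputs, gives an elementary triple whose support lies within that of $(x,s,d)$. Subtract the largest multiple of it that preserves non-negativity. At least one more coordinate becomes zero.

The given triple is therefore a non-negative combination of at most $(|N|+2|R|)T$ elementary triples. Replace each coefficient $\lambda$ by $\lambda-\Lambda\lfloor\lambda/\Lambda\rfloor$. This subtracts an integral vector, changes demands by multiples of $\Lambda$, and leaves entries between $0$ and $\Delta$. The result is a remainder. Let $\mathcal T$ contain $\lfloor\lambda/\Lambda\rfloor$ copies of each tree of the first kind. Discarding the subtracted triples of the second kind gives (6). ■

### 3.2. The uncapacitated case

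The *dominant* of a set is its convex hull plus the non-negative orthant. A set and its dominant have the same minimum for every non-negative linear objective.

**Theorem 1.** *For every fixed plant, the uncapacitated problem is solvable in polynomial time. Moreover, the dominant of its set of solutions $(x,s,y)$ has an extended formulation of size polynomial in $T$.*

**Proof.** We build a layered network. A node in layer $t$ records a vector $\hat s_t\in\{0,\dots,\Delta\}^R$ and, for each item $r$, either a tree $\tau_r$ for $(r,t)$ or the symbol $\emptyset$. Layer $0$ has one node, with zero stock and no trees.

An arc into layer $t$ chooses setups $y_t$ and the period-$t$ entries $\hat x_t,\hat d_t$ of a remainder, consistently with (2) and (5). It also updates each $\tau_r$, in the order of the items, in one of two ways:

- It keeps the previous tree and holds its output for one more period. The symbol $\emptyset$ stays $\emptyset$.
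- It takes a task $i\in O(r)$ with $y_t^i=1$, in period $t$, together with the updated trees of its inputs. None of these may be $\emptyset$.

We require $\hat d_t^r=d_t^r$ if $\tau_r=\emptyset$. The arc contributes $(\hat x_t,\hat s_t,y_t)$ in period $t$, plus $\sum_r(d_t^r-\hat d_t^r)v(\tau_r)$. The network has polynomial size. The contributions along any path from layer $0$ to layer $T$ sum to a solution of (2), (4) and (5).

Conversely, take an optimal solution, keep its setups, and replace $(x,s)$ by the left side of (6). This does not increase cost. Let $\phi_t^r$ be the least production and holding cost of a unit plan for $(r,t)$ that uses only these setups. With $\phi_0^r=\infty$,

$$\phi_t^r=\min\Big\{\phi_{t-1}^r+h_{t-1}^r,\ \min_{i\in O(r):\,y_t^i=1}\frac{f_t^i+\sum_{r'}\rho^{i,r'}\phi_t^{r'}}{\sigma_i}\Big\},$$

where the sum is over the inputs of $i$. The two alternatives are the two permitted updates, so a path can carry a cheapest tree for every $(r,t)$ with $\phi_t^r<\infty$. Substituting these trees for those in $\mathcal T$ does not increase cost. A shortest path therefore gives an optimal solution.

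Finally, as in Martin *et al.* (1990), map the unit-flow polytope of the network to $(x,s,y)$-space by the arc contributions. The image does not depend on the costs, and it has the correct minimum for every non-negative objective. Adding the orthant gives the dominant. ■

### 3.3. The single-machine case

Let there be one machine, with capacities $C_t$. The least machine time contained in a unit of item $r$ is

$$\delta_r=\min_{i\in O(r)}\frac{\alpha_i+\sum_{r'}\rho^{i,r'}\delta_{r'}}{\sigma_i}. \tag{7}$$

This is the minimum coefficient of transformation of Begnaud *et al.* (2009), with machine time in the role of the input item. It yields the echelon bound $\sum_{t\le l}C_t\ge\sum_{t\le l}\sum_r\delta_rd_t^r$. With integer runs this bound is not sufficient for feasibility. A rounded version becomes exact once a remainder is set aside.

**Theorem 2.** *A single-machine instance is feasible if and only if there is a remainder with $\sum_i\alpha_i\hat x_t^i\le C_t$ for all $t$ and*

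$$\sum_{t=1}^lH\left\lfloor\frac{C_t-\sum_i\alpha_i\hat x_t^i}{H}\right\rfloor\ \ge\ \sum_{t=1}^l\sum_{r\in R}\delta_r(d_t^r-\hat d_t^r),\qquad l=1,\dots,T. \tag{8}$$

*For every fixed plant, this can be decided, and a feasible plan found, in polynomial time.*

**Proof.** Given a feasible plan, apply Lemma 1. The machine time used by $\Lambda\sum_{\tau\in\mathcal T}v(\tau)$ in period $t$ is a multiple of $H$, so it is at most the $t$-th term on the left of (8). A unit plan for $(r,t)$ uses at least $\delta_r$ units of time, all of them by period $t$. This proves (8).

Conversely, suppose such a remainder is given. List the residual demands $d_t^r-\hat d_t^r$ by due date. For each, list the runs needed to make it with tasks attaining (7), placing producers before consumers. The runs come in $O(T)$ groups, each involving one task $i$ and a number of runs divisible by $H$. Cut each group into blocks of $H/\alpha_i$ runs, so that every block takes exactly $H$ units of time.

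Assign the blocks to periods in list order, giving period $t$ the next $\lfloor(C_t-\sum_i\alpha_i\hat x_t^i)/H\rfloor$ blocks until the list is exhausted. No run precedes the production of its inputs. By (8), every residual demand is completed by its due date. Adding the remainder gives a feasible plan. The assignment takes polynomial time if it is carried out group by group.

To find a remainder, proceed forward in time. For each $l$ and each $\hat s_l\in\{0,\dots,\Delta\}^R$, store the largest slack in the $l$-th inequality (8) over partial remainders that satisfy all conditions so far. A larger slack never harms later periods. The table is updated by enumerating $\hat x_l$ and $\hat d_l$. Since $\Delta=O(T)$, this takes polynomial time. ■

**Example 1.** Suppose one task makes three units of an item in two units of time, and another makes one unit in one unit of time. Let $C_t=1$ for all $t$, with all demand in period $T$. The echelon bound permits a demand of $3T/2$, but only $T$ units can be made. Here $H=2$ and the left side of (8) is zero, so all demand belongs to the remainder. Linear growth of $\Delta$ is thus unavoidable in Theorem 2.

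## 4. Multi-machine systems

### 4.1. A chain of inequalities

By a *bounded integer program* we mean a set

$$X=\{\xi\in\mathbb Z^n: A\xi=a,\ 0\le\xi_\nu\le U\text{ for all }\nu\}$$

with integer data. Inequalities can be accommodated by slack variables. We first rewrite $X$ as a chain with fixed coefficients, using the aggregation of equations (Bradley, 1971) and repeated doubling.

Define $8\times3$ matrices $F$ and $G$ by letting rows 1, 3, 5 and 7 of $Fz+Gz'$ be

$$z_1'-2z_1,\qquad z_2'-z_2-z_1',\qquad z_2'-z_2,\qquad z_1',$$

and letting rows 2, 4, 6 and 8 be their respective negatives. Every column of $F$ and $G$ sums to zero. Also $|F_{qj}|\le2$ and $|G_{qj}|\le1$.

**Lemma 2.** *Given $X$, one can compute in polynomial time integers $K\ge 2$ and $M\ge1$, vectors $z_0,z_K\in\mathbb Z_+^3$ with coordinate sum $M$, and vectors $b_1,\dots,b_K\in\mathbb Z_+^8$ with coordinate sum $8M$, such that the solutions $(z_1,\dots,z_{K-1})$ of*

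$$Fz_{k-1}+Gz_k\le b_k,\qquad z_k\in\mathbb Z^3_+,\qquad \sum_{j}z_{k,j}=M,\qquad k=1,\dots,K, \tag{9}$$

*are the image of $X$ under an injective affine map. The number $M$ can be made divisible by any prescribed positive integer constant.*

**Proof.** Choose an integer $Q$ greater than every $|(A\xi-a)_l|$ on the box $[0,U]^n$. For integral $\xi$ in the box, $\sum_lQ^l(A\xi-a)_l=0$ holds only if $A\xi=a$, since otherwise the first non-zero residual would be divisible by $Q$. Hence $X$ is described by one equation $\sum_\nu c_\nu\xi_\nu=c_0$.

Replacing $\xi_\nu$ by $U-\xi_\nu$ where necessary, assume $c_\nu\ge0$. If $c_0<0$, then $X$ is empty and we use the equation $0=1$ instead. Let $\ell\ge1$ bits suffice for each of $c_1,\dots,c_n$. Choose $M\ge4\max\{1,2^\ell U,c_0\}$ with the required divisibility, and set

$$K=n\ell+1,\qquad z_0=(0,0,M),\qquad z_K=(0,c_0,M-c_0).$$

The first $n\ell$ indices $k$ correspond, in lexicographic order, to the pairs $(\nu,\beta)$ with $1\le\nu\le n$ and $0\le\beta<\ell$. Define $b_k$ as follows.

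- If $\beta=0$, set $b_{k,7}=U$. Otherwise set $b_{k,1}=b_{k,2}=0$.
- If bit $\beta$ of $c_\nu$ is one, set $b_{k,3}=b_{k,4}=0$. Otherwise set $b_{k,5}=b_{k,6}=0$.
- For $k=K$, set only $b_{K,5}=b_{K,6}=0$.

All unspecified entries among the first seven equal $M$, and the eighth brings the sum to $8M$.

In a solution of (9), the first coordinate at $(\nu,0)$ is an integer $\xi_\nu\in[0,U]$, and at $(\nu,\beta)$ it equals $2^\beta\xi_\nu$. This amount is added to the second coordinate exactly when bit $\beta$ of $c_\nu$ is one. The last inequality block then gives $\sum_\nu c_\nu\xi_\nu=c_0$.

Conversely, for $\xi\in X$ these rules keep the first two coordinates in $[0,M/4]$, so all remaining inequalities hold. The vectors $z_k$ are affine in $\xi$ and determine it. ■

### 4.2. Fixed production sequences

If each inequality may have machines of its own, and capacities may vary, then (9) is easy to realize. We give this case first because it shows how partly filled orders carry information.

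**Theorem 3.** *There is a plant with fixed production sequences, two levels, 22 items and 18 machines on which feasibility, with time-varying capacities, is NP-complete.*

**Proof.** Membership in NP holds because capacities bound the runs. We reduce from (9).

For $e\in\{0,1\}$ there are components $E_1^e,\dots,E_8^e$ and products $P_1^e,P_2^e,P_3^e$. Each component has no inputs and has its own machine. Product $P_j^e$ is made on machine $e$ from $2+G_{qj}$ units of each $E_q^e$ and $2+F_{qj}$ units of each $E_q^{1-e}$. All batch sizes and processing times equal one.

Number the periods $0,\dots,2K+3$. For $k=0,\dots,K$ and $e=k\bmod2$, machine $e$ has capacity $M$ in period $2k$ and $2M$ in period $2k+3$. It has no other capacity. Each $P_j^e$ has demand $M$ in period $2k+3$. For $k\in\{0,K\}$, we move $z_{k,j}$ units of this demand to period $2k$.

By period $2k+3$, the cumulative demand on machine $e$ equals its cumulative capacity. A feasible plan must therefore make some vector $z_k$ with sum $M$ in period $2k$, and the amounts $M-z_{k,j}$ in period $2k+3$. The vectors $z_0$ and $z_K$ are the prescribed ones.

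For $k\ge1$, the cumulative consumption of $E_q^e$ by the end of period $2k$ is $\gamma_{k,q}+(Fz_{k-1}+Gz_k)_q$. Here $\gamma_{k,q}\ge0$ does not depend on the plan, and

$$\gamma_{k+2,q}-\gamma_{k,q}=M\sum_j(4+F_{qj}+G_{qj})\ge11M.$$

Give the machine of $E_q^e$ cumulative capacity $\gamma_{k,q}+b_{k,q}$ in periods $2k-3$ through $2k$, starting from period $0$ when $k\le2$. Give it ample capacity after the last such interval. Since $0\le b_{k,q}\le8M$, these cumulative capacities are non-decreasing. Cumulative consumption is also non-decreasing, so the components can be supplied exactly when (9) holds. ■

### 4.3. Flexible production sequences on two machines

With only two machines, time intended for one component can be spent on another, and this threatens to merge the eight inequalities. We prevent it by placing the requirements of the components on a strictly convex curve. At suitable prices for machine time, each component is then economical in just one of eight consecutive periods. Demand is set so high that nothing uneconomical can be done. Alternative recipes pass the vector $z_k$ from one group of eight periods to the next.

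**Theorem 4.** *There is a plant with 28 items, 48 tasks, four levels, unit batch sizes and two machines with the following property. Given a bounded integer program $X$, one can compute in polynomial time a horizon, demands and a capacity $C$, common to both machines and all periods, such that the set of feasible plans is the image of $X$ under an injective affine map. In particular, feasibility on this plant is NP-complete.*

**Proof.** Let

$$\eta=2^{14},\qquad\Gamma=2^{25},\qquad\varepsilon=\eta^{-2}=\frac1{8\Gamma}.$$

*Step 1: the plant.* The machines are numbered 0 and 1. For each $e\in\{0,1\}$ there is a *family* of 14 items: an ingot $I^e$, a blank $B^e$, components $E^e_1,\dots,E^e_8$, scrap $W^e$, and products $P_1^e,P_2^e,P_3^e$. Each family has the 24 tasks of Table 1.

**Table 1.** Tasks of family $e$ ($q=1,\dots,8$ and $j=1,2,3$)

| Task | Output (one unit) | Inputs | Machine | Time |
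|---|---|---|---|---|
| ingot | $I^e$ | none | $e$ | $1$ |
| blank | $B^e$ | one $I^e$ | $1-e$ | $16$ |
| component $q$ | $E_q^e$ | $q^2$ of $B^e$ | $e$ | $\Gamma(9-q)^2$ |
| scrap $q$ | $W^e$ | one $E_q^e$ | $1-e$ | $16$ |
| early $j$ | $P_j^e$ | $2+G_{qj}$ of each $E_q^e$ | $e$ | $1$ |
| late $j$ | $P_j^{1-e}$ | $2\eta-F_{qj}$ of each $E_q^e$ | $e$ | $\eta$ |

An early run uses 16 components in total, and a late run uses $16\eta$. Each uses at least one unit of $E_8^e$.

*Step 2: the instance.* Apply Lemma 2 with $M$ divisible by $840^2\Gamma$, and set $C=2^{50}M$. The horizon consists of $K$ *phases* of eight periods each, numbered $p=1,\dots,8$ within the phase. Family $e=k\bmod2$ is *active* in phase $k$. Define the integers

$$u_p=\frac C{16}\quad(p\le7),\qquad u_8=\frac C{16}-8M,$$

$$w_1=\frac{C/2+8M}{64\Gamma},\qquad w_p=\frac{C}{\Gamma(9-p)^2}\quad(2\le p\le7),\qquad w_8=\frac{C-(1+2\eta)M}{\Gamma}.$$

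In period $p$ of phase $k$, the demand for $B^e$ is $u_p-p^2w_p$. In period 8 there are also demands of:

- $w_q-(2+4\eta-\sum_jF_{qj})M-b_{k,q}$ for each $E_q^e$;
- $8M$ for $W^e$;
- $M$ for each $P_j^{1-e}$, reduced to $M-z_{0,j}$ when $k=1$;
- $z_{K,j}$ for each $P_j^e$, only when $k=K$.

All other demands are zero. The listed demands are non-negative because $2^{18}M\le w_p\le C/\Gamma$ and $u_p\ge C/32$.

*Step 3: canonical plans.* Let $z_1,\dots,z_{K-1}$ be any real vectors with coordinate sum $M$. Their *canonical plan* runs only tasks of the active family. In phase $k$ it makes:

- in period 1, $\sum_pu_p=C/2-8M$ ingot runs;
- in period $p$, $u_p$ blank runs and $w_p$ runs of component task $p$;
- in period 8, $z_{k,j}$ runs of early task $j$, $M-z_{k-1,j}$ runs of late task $j$, and $(b_k-Fz_{k-1}-Gz_k)_q$ runs of scrap task $q$.

For now we allow some of these numbers to be negative or fractional. The early, late and scrap runs total $M$, $2M$ and $8M$, respectively. By the choice of $u_p$ and $w_p$, each machine has load exactly $C$ in every period.

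The consumption of $E_q^e$ in the phase is

$$\big[2M+(Gz_k)_q\big]+\Big[4\eta M-M\sum_jF_{qj}+(Fz_{k-1})_q\Big]+(b_k-Fz_{k-1}-Gz_k)_q,$$

which equals $w_q$ minus its demand. Thus (2) holds with only the following stocks:

- ingots and components $E_1^e,\dots,E_7^e$, held within their active phase;
- products made by early runs in a phase $k<K$, held until the last period of phase $k+1$.

A canonical plan is feasible exactly when (9) holds, and it is an injective affine function of $(z_1,\dots,z_{K-1})$. It remains to show that every feasible plan is canonical.

*Step 4: prices.* In period $p$ of phase $k$, with family $e$ active, price a unit of time on machines $e$ and $1-e$ at

$$\mu_{e,t}=\frac{\eta^{-k}}{\Gamma(9-p)},\qquad \mu_{1-e,t}=\frac{\eta^{-k}}{16}\Big(\frac1p-\varepsilon\Big).$$

Both prices are positive. Item prices $\pi_t^r$ are given in Table 2, where $\omega=144+1/\Gamma$. For family 0 in phase 1, use the last column with $k=0$. Set $\pi_{T+1}^r=0$.

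**Table 2.** Prices of family $e$, for $k\equiv e\pmod 2$, in units of $\eta^{-k}$

| Item | Phase $k$, period $p$ | Phase $k+1$ |
|---|---|---|
| $I^e$ | $\varepsilon$ | $\varepsilon$ |
| $B^e$ | $1/p$ | $\varepsilon$ |
| $E_q^e$, $q\le7$ | $9$ | $9$ |
| $E_8^e$ | $9+\frac14$ if $p\le7$; $9$ if $p=8$ | $9$ |
| $W^e$ | $9+\frac18-\varepsilon$ | $9$ |
| $P_j^e$ | $\omega$ | $\omega$ |

In phase $k+2$, the prices of phase $k$ recur multiplied by $\varepsilon$. Hence no item price ever rises.

Define the *loss* $\lambda_t^i$ of a run as the price of its inputs and machine time, minus the price of its output. We claim that the loss is zero for the tasks and periods listed in Step 3, and positive otherwise. We check the tasks of family $e$, in units of $\eta^{-k}$.

*Case 1: period $p$ of the active phase $k$.*

- An ingot costs $1/(\Gamma(9-p))\ge\varepsilon$, with equality only for $p=1$.
- A blank costs $\varepsilon+(1/p-\varepsilon)$, which equals its price.
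- Component $q$ costs
$$\frac{q^2}{p}+\frac{(9-q)^2}{9-p}=9+\frac{9(q-p)^2}{p(9-p)}.$$
This equals its price if $p=q$. Otherwise it is at least $9+\frac9{20}$, which exceeds its price.
- A scrap run costs at least $9+1/p-\varepsilon$. This exceeds the price of scrap for $p\le7$, and the cost equals the price for $p=8$.
- An early run costs $16\cdot9+1/\Gamma=\omega$ for $p=8$. For $p\le7$ it costs more than $144+\frac14>\omega$.
- The output of a late run has price $\eta\omega=144\eta+2^{-11}$. The run costs exactly this for $p=8$, and more than $144\eta+\frac14$ for $p\le7$.

*Case 2: phase $k+1$.* Time on machine $e$ now costs at least $1/(144\eta)>14/\Gamma$. An ingot therefore costs more than $\varepsilon$, a component more than 14, and an early run more than $\omega$. Blank and scrap runs use machine time without adding to the price of their input. A late run costs more than $144\eta$, while its output has price $\omega/\eta$. All losses are positive, and the claim follows.

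*Step 5: no waste is possible.* Multiply (2) by $\pi_t^r$ and sum. For every real $(x,s)$ satisfying (2), this gives

$$\begin{aligned}\sum_{m,t}\mu_{m,t}C-\sum_{r,t}\pi_t^rd_t^r={}&\sum_{m,t}\mu_{m,t}\Big(C-\sum_{i\in N_m}\alpha_ix_t^i\Big)+\sum_{i,t}\lambda_t^ix_t^i\\&+\sum_{r,t}(\pi_t^r-\pi_{t+1}^r)s_t^r.\end{aligned} \tag{10}$$

For a canonical plan, feasible or not, every term on the right is zero. The left side, which depends only on the instance, is therefore zero.

For a feasible plan, every term on the right is non-negative and so must vanish. Hence both machines are always fully loaded, tasks run only where Step 3 runs them, and no stock is carried across a fall in its price.

*Step 6: every feasible plan is canonical.* Consider phase $k$, with family $e$ active. Blanks, components and scrap of this family are not made, consumed or demanded in phase $k+1$. The price of each falls at the end of phase $k$ or of phase $k+1$. They are therefore out of stock at the end of every active phase, and hence also at its start.

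It follows that the scrap runs total $8M$. The full load on machine $1-e$ then forces $u_p$ blank runs in period $p$. The price of blanks falls after each period of the phase, so the $p^2w_p$ blanks not demanded are consumed at once. This forces $w_p$ runs of component task $p$. The full load on machine $e$ in period 1 then fixes the ingot runs.

Let $z_{k,j}$ be the number of runs of early task $j$ in phase $k$. Product $P_j^{1-e}$ is out of stock at the end of every phase in which family $e$ is active, because its price then falls. Its demand therefore forces $M-z_{k-1,j}$ runs of late task $j$ in phase $k$. This includes $k=1$. Likewise, the final demands force $z_K$ to have its prescribed value.

The full load on machine $e$ in period 8 gives

$$\sum_jz_{k,j}+\eta\Big(3M-\sum_jz_{k-1,j}\Big)=(1+2\eta)M.$$

By induction, $\sum_jz_{k,j}=M$. Finally, the balance of $E_q^e$ forces $(b_k-Fz_{k-1}-Gz_k)_q$ runs of scrap task $q$. The plan is canonical, and Lemma 2 completes the proof. ■

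## 5. Consequences for formulations and approximation

By Theorem 4, the integer hull of every bounded integer program is affinely isomorphic to the convex hull of the feasible plans of some instance on one plant. In particular, the compact formulation of Theorem 1 has no capacitated counterpart. This requires no complexity assumption.

**Corollary 1.** *For some $c>0$ and infinitely many $T$, the plant of Theorem 4 has a $T$-period instance, with constant capacity and data of length polynomial in $T$, for which every linear extended formulation of the convex hull of the feasible plans has at least $2^{T^c}$ inequalities. The same holds for its dominant.*

**Proof.** Fiorini *et al.* (2015) prove that every extended formulation of $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^n\}$ has $2^{\Omega(n)}$ inequalities. The usual linearization of the products, with slack variables, describes these points by a bounded integer program of size polynomial in $n$. Apply Theorem 4.

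All feasible plans have the same total machine time. The face of the dominant that minimizes total machine time therefore projects onto the convex hull of the feasible vectors $x$. Since $x$ determines $s$ affinely, the bound also holds for the dominant. ■

With one machine, costs can take over the role of the second machine. Thus Theorem 2 cannot be extended from feasibility to approximation.

**Corollary 2.** *There is a single-machine plant with 29 items on which it is NP-hard to decide whether the optimal cost is zero, even for feasible instances with constant capacity and time-varying costs in $\{0,1\}$. Unless P = NP, no polynomial algorithm attains any finite approximation ratio on this plant.*

**Proof.** Put all tasks of Table 1 on one machine of capacity $C$. Add a filler item, made one unit at a time, without inputs, in one unit of time.

Replace each period of the instance in Theorem 4 by five periods. Reserve them, in order, for the following tasks of the active family: ingot; blank; component; early and late; scrap. Place the original demands in the fifth period. In a canonical plan, the load of each group is at most $C$ and does not depend on $z$. In each reserved period, set the filler demand to $C$ minus this load.

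Charge a holding cost of one for filler, and a setup cost of one for any other task outside its reserved periods. All other costs are zero. To ensure feasibility, prepend periods that have no demand and are reserved for no task. Each demand is $O(C)$, each unit can be made from scratch in bounded time, and each run takes at most $C/2$. Hence $O(T)$ such periods suffice to make everything in advance.

A plan of cost zero makes filler just in time, so it gives each group at most its canonical load. Merging each set of five periods yields a feasible plan for the two-machine instance. Conversely, a feasible canonical plan splits into a plan of cost zero. The optimal cost is therefore zero exactly when $X\ne\emptyset$. ■

## 6. Conclusions and future extensions

We examined lot sizing with flexible production sequences and integer runs on a fixed plant with no initial stock. Without capacities, the problem has a polynomial algorithm and a compact formulation. With one machine, an echelon bound on machine time decides feasibility after a small correction, but optimization can be inapproximable. With two machines, a single plant reproduces every bounded integer program.

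The negative results have clear limits. They concern particular plants, and we have not tried to reduce the large coefficients in Table 1. They need demands written in binary, since dynamic programming over stock vectors is pseudo-polynomial on any fixed plant. The hardness of feasibility also needs exact capacity limits. Given a fractional plan, one can round up the cumulative runs of each task and make $\sum_i\rho^{i,r}$ spare units of each item $r$ in period 1. The result is an integer plan whose overtime per period is bounded by a constant of the plant.

Several questions remain. We do not know whether feasibility is polynomial on every fixed single-level plant with flexible machines, or on every fixed two-machine plant with fixed production sequences. It would also be useful to know whether Theorem 2 extends to arbitrary initial stocks, and whether its exponent can be made independent of the plant.
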